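\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{example}{Example}

\title{Large Deviations of Gaussian Neural Networks of growing depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a large deviation principle for Gaussian neural networks whose depth $L$ tends to infinity together with their width $n$. This extends earlier work, in which the depth is fixed. For Lipschitz activations with a stable variance, the speed is $n$ and the rate function is given by a quasi-potential. The depth is arbitrary in the ordered phase. Under conditions satisfied by tanh and the sigmoid, it may be exponential in $n$ in the chaotic phase and $o(n)$ at the edge of chaos. For ReLU and $L=o(n)$ we also treat all remaining choices of the variances, including the He initialization. There the speed is $n/L$ and the rate function has a closed form.
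\end{abstract}
\maketitle

\section{Introduction and Results}

\subsection{Definition of the model}
A randomly initialized neural network has two large parameters, its width and its depth. Its rare events are by now well understood when only the width grows. In this paper both grow.

\begin{assumption}\label{ass:act}
The activation function $\sigma\colon\R\to\R$ is Lipschitz and not constant.
\end{assumption}

The network has input dimension $n_0$, hidden widths $n_1,\ldots,n_L$ and output dimension $k=n_{L+1}$. With $\sigma$ acting on each coordinate, it is given for $x\in\R^{n_0}$ by
\begin{equation}
Z^{(1)}(x)=b^{(1)}+W^{(1)}x,\qquad Z^{(l+1)}(x)=b^{(l+1)}+W^{(l+1)}\sigma\big(Z^{(l)}(x)\big),\quad 1\le l\le L .
\end{equation}

\begin{assumption}\label{ass:gauss}
All entries of the $b^{(l)}\in\R^{n_l}$ and the $W^{(l)}\in\R^{n_l\times n_{l-1}}$ are independent centered Gaussians. Their variances are $C_b\ge0$ and $C_W/n_{l-1}$ respectively, where $C_W>0$.
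\end{assumption}

\begin{assumption}\label{ass:growth}
The dimensions $n_0$ and $k$ are fixed, and $L=L(n)\to\infty$ as $n\to\infty$. There is $\Gamma<\infty$ with $n\le n_l\le\Gamma n$ for $1\le l\le L$. For each $j\ge1$ the limit $\gamma_j=\lim_n n_{L+1-j}/n$ exists.
\end{assumption}

Note that $\gamma_j$ counts the layers from the output. At large depth one also has to say what happens to the size of the signal. For $N$ standard normal, define the \emph{variance map} $f(q)=C_b+C_W\E[\sigma(\sqrt qN)^2]$, which is smooth on $(0,\infty)$.

\begin{assumption}\label{ass:var}
We have $C_b>0$ and $\limsup_{q\to\infty}f(q)/q<1$. The map $f$ has a unique fixed point $q_*$, and $f'(q_*)<1$.
\end{assumption}

\begin{example}
Suppose that $(\sigma(x)^2+\sigma(-x)^2)/(2x^2)$ is non-increasing on $(0,\infty)$, with limit $c_\infty$. Then $(f(q)-C_b)/q$ is non-increasing with limit $C_Wc_\infty$. So Assumption~\ref{ass:var} holds exactly when $C_b>0$ and $C_Wc_\infty<1$. This covers
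\begin{itemize}
\item tanh and the sigmoid, for all $C_b>0$ and $C_W>0$;
\item ReLU, ELU and Softplus, for all $C_b>0$ and $C_W<2$.
\end{itemize}
\end{example}

Put $\chi(q)=C_W\E[\sigma'(\sqrt qN)^2]$ and $\chi=\chi(q_*)$. Following \cite{Poole,Schoenholz}, the network is called \emph{ordered} if $\chi<1$, \emph{critical} (or at the edge of chaos) if $\chi=1$, and \emph{chaotic} if $\chi>1$.

We now recall what is known. Macci, Pacchiarotti and Torrisi \cite{MPT} proved a large deviation principle (LDP) at speed $n$ for $Z^{(L+1)}/\sqrt n$ on a finite set of inputs, for bounded continuous $\sigma$. Vogel \cite[Theorem 1]{Vogel} extended it to activations of at most linear growth, such as ReLU. Andreis, Bassetti and Hirsch \cite{ABH} obtained a functional LDP for the covariance process. Macci, Pacchiarotti, Papagiannouli, Torrisi and Trevisan \cite{MPPTT} obtained one for the output, for all Lipschitz $\sigma$. Convolutional networks are treated in \cite{BDL}. In all of these works $L$ is fixed. The deep limit in \cite{DMP} concerns the Gaussian field that remains after the width has been sent to infinity. When depth and width grow together, limits in distribution are known for ReLU-like activations, see \cite{HN,LNR}. We are not aware of an earlier LDP for the output in this regime.

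\subsection{Our contributions}
Theorem~\ref{thm:main} removes the hypothesis of fixed depth from the LDP of \cite{Vogel,MPPTT}, in all three phases. For tanh and the sigmoid it applies to every $C_b>0$, $C_W>0$ and $L=o(n)$, and to much larger depths when $\chi\ne1$. Theorem~\ref{thm:relu} treats the parameters for which ReLU violates Assumption~\ref{ass:var}. Together they give a functional LDP for ReLU for every $C_b\ge0$, $C_W>0$ and $1\ll L\ll n$.

An induction over the layers, as used at fixed depth, loses a factor $\ex^{o(n)}$ in each step and so cannot be continued for $L(n)$ steps. We instead view the covariance matrices as a randomly perturbed dynamical system. The idea that the long-time rate function of such a system is a quasi-potential is due to Freidlin and Wentzell \cite{FW}, and to Kifer \cite{Kifer} in discrete time. The difficulty here is that the noise degenerates when two inputs have almost the same representation. For $\chi\neq1$ we control this region by Lyapunov functions which contract in $L^p$ with $p$ of order $n$. For $\chi=1$ the fixed point lies in the degenerate region and is neutral. There we prove the lower bound by smoothing every path of finite cost with an Ornstein--Uhlenbeck perturbation.

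Some cases of the fixed-depth theorem are not extended here. We do not treat non-Lipschitz activations or widths of different orders, and we drop Assumption~\ref{ass:var} only for (parametric) ReLU. We do not claim that the bounds on $L$ in Theorem~\ref{thm:main} are optimal.

\subsection{Results}
Fix distinct inputs $(x_\alpha)_{\alpha\in A}$, with $A$ finite. Let $Z_{\underline x}\in\R^{A\times k}$ be the matrix with rows $Z^{(L+1)}(x_\alpha)$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean and Frobenius inner products and norms, and $\one$ for the $A\times A$ matrix of ones. Let $\G$ be the set of symmetric matrices $g$ for which $g-C_b\one$ is positive semidefinite. For $z\in\R^A$ put $\varphi(z)=C_b\one+C_W\sigma(z)\sigma(z)^T$. The covariance matrices of the network are
\begin{equation}
G^{(0)}_{\alpha\beta}=C_b+\frac{C_W}{n_0}\langle x_\alpha,x_\beta\rangle,\qquad G^{(l)}=\frac1{n_l}\sum_{i=1}^{n_l}\varphi\Big(\big(Z^{(l)}_i(x_\alpha)\big)_{\alpha\in A}\Big),\quad 1\le l\le L.
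\end{equation}
They lie in $\G$. Let $\nu_g$ be the centered Gaussian law with covariance $g$. As in \cite{MPT,Vogel}, the cost of one layer is
\begin{equation}
J(h|g)=\sup_{\eta=\eta^T}\Big\{\langle\eta,h\rangle-\log\int \ex^{\langle\eta,\varphi\rangle}\,\dd\nu_g\Big\}.
\end{equation}
For standard normals $\xi,\xi'$ that are jointly Gaussian with correlation $\rho$, let
\[
R(\rho)=q_*^{-1}\big(C_b+C_W\E[\sigma(\sqrt{q_*}\xi)\sigma(\sqrt{q_*}\xi')]\big).
\]
Let $\rho_*$ be the smallest fixed point of $R$ in $[0,1]$, and put $g_*=q_*(\rho_*\one+(1-\rho_*)\Id)$.

A \emph{path} is a sequence $\mathbf g=(g_j)_{j\ge0}$ in $\G$, indexed backwards from the output. We define
\begin{gather}
S(\mathbf g)=\sum_{j\ge1}\gamma_jJ(g_{j-1}|g_j),\qquad V(g)=\inf\Big\{S(\mathbf g)\colon g_0=g,\ \lim_{j\to\infty}g_j=g_*\Big\},\\
I(z)=\inf\Big\{V(g)+\tfrac12|y|^2\colon g\in\G,\ y\in\R^{A\times k},\ g^{1/2}y=z\Big\}.
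\end{gather}
These functions depend on the inputs only through their number.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:act}--\ref{ass:var} hold, together with one of the following:
\begin{enumerate}
\item $\chi<1$;
\item $\chi=1$, $\sigma\in C^4$ has bounded derivatives of orders one to four, and $L=o(n)$;
\item $\chi>1$, $\sigma'\neq0$ almost everywhere, and $\log L=O(n)$.
\end{enumerate}
Then $G^{(L)}$ and $Z_{\underline x}/\sqrt n$ satisfy LDPs at speed $n$, with good rate functions $V$ and $I$ respectively.

In case (1), $Z^{(L+1)}/\sqrt n$ also satisfies an LDP at speed $n$ in $C(\X,\R^k)$, for every non-empty compact $\X\subset\R^{n_0}$. On constant functions the rate function equals $I$ for a single input, and it is infinite elsewhere.
\end{theorem}

Some condition on $\sigma'$ is needed in (3). Take $\sigma(x)=\max\{-1,\min\{x,1\}\}$. In each layer, with conditional probability at least $\ex^{-Cn}$, all pre-activations of two given inputs exceed $1$, and then the two inputs agree in all later layers. So for $L\ge\ex^{2Cn}$ the matrix $G^{(L)}$ is singular with high probability. It does not even converge to $g_*$, which is invertible for $\chi>1$.

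Ordered and critical networks have the same kind of typical covariance, namely $q_*\one$. The rate function tells them apart.

\begin{proposition}\label{prop:rate}
In the setting of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item If $\chi<1$, then $I(z)<\infty$ if and only if all rows of $z$ are equal. If $\chi\ge1$, then $I$ is finite everywhere.
\item Let all hidden widths equal $n$, and let $I_L$ be the rate function of $Z_{\underline x}/\sqrt n$ at fixed depth $L$. Then $I$ is the Gamma-limit of $I_L$ as $L\to\infty$.
\end{enumerate}
\end{proposition}

Now let $\sigma(x)=\max\{x,ax\}$ with $a\in[0,1)$, so that $a=0$ is ReLU. Put
\[
\chi=C_W\frac{1+a^2}2,\qquad \tau^2=\frac{6(1+a^4)}{(1+a^2)^2}-1 .
\]
For ReLU, $\tau^2=5$. Here $f(q)=C_b+\chi q$, so Theorem~\ref{thm:main}(1) applies when $C_b>0$ and $\chi<1$. The next theorem covers all other parameters.

\begin{theorem}\label{thm:relu}
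Let $\sigma(x)=\max\{x,ax\}$ and let Assumptions~\ref{ass:gauss} and~\ref{ass:growth} hold with $n_1=\dots=n_L=n$. Suppose that $v=n/L\to\infty$. Let $\X\subset\R^{n_0}$ be compact and contain a non-zero point.
\begin{enumerate}
\item If $C_b=0$ or $\chi>1$, put $s_n=\chi^L$ and
\[
r(x)=\Big(\frac{C_W}{n_0}|x|^2+\sum_{l\ge0}C_b\chi^{-l}\Big)^{1/2},\qquad \mathcal I(w)=\frac{t^2+2t}{2\tau^2},
\]
where $t\ge0$ solves $t\ex^t=\tau^2|w|^2/2$.
\item If $C_b>0$ and $\chi=1$, put $s_n=C_bL$ and
\[
r(x)=1,\qquad \mathcal I(w)=\frac2{\tau^2}\operatorname{arsinh}^2\Big(\frac{\tau|w|}2\Big).
\]
\end{enumerate}
Then $Z^{(L+1)}/\sqrt{s_nv}$ satisfies an LDP in $C(\X,\R^k)$ at speed $v$. The rate function is good, equals $\mathcal I(w)$ at the function $x\mapsto r(x)w$ for $w\in\R^k$, and is infinite at all other functions.
\end{theorem}

\textbf{Organization of the paper}:
\begin{itemize}
\item Sections~\ref{sec:layer} and~\ref{sec:mean} collect facts about one layer and about the infinite-width recursion. Section~\ref{sec:uniform} contains the estimates that are uniform in the depth.
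\item Section~\ref{sec:ldp} proves Theorem~\ref{thm:main}, apart from one step of the critical case, which is done in Section~\ref{sec:critical}.
\item Section~\ref{sec:rate} proves Proposition~\ref{prop:rate}, and Section~\ref{sec:relu} proves Theorem~\ref{thm:relu}.
\end{itemize}

\section{Proof}
Assumptions~\ref{ass:act}--\ref{ass:var} hold throughout this section. The constants $C,c>0$ may change from line to line and never depend on $n$ or on the layer. We write $\|X\|_p=\E[|X|^p]^{1/p}$.

\subsection{Analysis of one layer}\label{sec:layer}
For $g$ positive semidefinite and independent standard Gaussian vectors $N_i\in\R^A$, let
\[
\Phi_m(g)=\frac1m\sum_{i=1}^m\varphi(g^{1/2}N_i),\qquad F(g)=\int\varphi\,\dd\nu_g .
\]
Given the first $l$ layers, the vectors $(Z_i^{(l+1)}(x_\alpha))_\alpha$ are independent with law $\nu_{G^{(l)}}$. This gives the representation used in \cite{MPT,Vogel}: $(G^{(l)})_l$ is a Markov chain whose $l$-th step is $g\mapsto\Phi_{n_l}(g)$, and $Z_{\underline x}$ has the law of $(G^{(L)})^{1/2}N$ for an independent standard Gaussian $N\in\R^{A\times k}$.

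We use the following standard sub-exponential bound. Suppose that $|Y|\le B(1+\sum_i\xi_i^2)$ for a bounded number of standard normals $\xi_i$, which need not be independent. Then
\begin{equation}\label{eq:subexp}
\log\E\big[\ex^{t(Y-\E Y)}\big]\le CB^2t^2\qquad\text{for }|t|\le c/B .
\end{equation}

\begin{lemma}\label{lem:local}
Let $g$ be positive semidefinite and $h$ symmetric.
\begin{enumerate}
\item If $t<J(h|g)$, there are neighborhoods $O$ of $g$ and $O'$ of $h$ such that $\sup_{\tilde g\in O}\P(\Phi_m(\tilde g)\in O')\le\ex^{-tm}$ for large $m$.
\item If $t>J(h|g)$ and $O'$ is a neighborhood of $h$, there is a neighborhood $O$ of $g$ such that $\inf_{\tilde g\in O}\P(\Phi_m(\tilde g)\in O')\ge\ex^{-tm}$ for large $m$.
\item $J$ is jointly lower semicontinuous.
\end{enumerate}
\end{lemma}

\begin{proof}
This is essentially contained in \cite{Vogel,MPPTT}. By Cram\'er's theorem \cite[Corollary 6.1.6]{DZ}, $\Phi_m(g)$ satisfies an LDP with good rate function $J(\cdot|g)$. For $|\tilde g-g|\le1$, the Lipschitz property gives
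\[
|\Phi_m(\tilde g)-\Phi_m(g)|\le C_g\,|\tilde g^{1/2}-g^{1/2}|\,\frac1m\sum_{i=1}^m(1+|N_i|^2).
\]
So for all $\delta,M>0$ there is a neighborhood of $g$ on which the left side exceeds $\delta$ with probability at most $\ex^{-Mm}$. This proves (1) and (2). In the setting of (1), with $O,O'$ open, Cram\'er's lower bound gives $J(\tilde h|\tilde g)\ge t$ for $\tilde g\in O$ and $\tilde h\in O'$. This proves (3).
\end{proof}

Most estimates concern two indices $\alpha,\beta\in A$ at a time, where $\alpha=\beta$ is allowed. For $g\in\G$ we write
\[
q=g_{\alpha\alpha},\qquad q'=g_{\beta\beta},\qquad \rho=\frac{g_{\alpha\beta}}{\sqrt{qq'}},\qquad d=q+q'-2g_{\alpha\beta},\qquad u=\sqrt{qq'}-g_{\alpha\beta}.
\]
The same quantities for another matrix $h$ are denoted by $q(h)$, $d(h)$ and so on.

\begin{definition}
A matrix $h\in\G$ is \emph{$\eta$-typical} for $g\in\G$ if
\begin{gather*}
|q(h)-f(q)|\le\eta q,\qquad |q'(h)-f(q')|\le\eta q',\qquad |d(h)-d(F(g))|\le\eta d,\\
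|q(h)-q'(h)-f(q)+f(q')|\le\eta\sqrt{d(q+q')}.
\end{gather*}
\end{definition}

The point of this definition is that the last two errors shrink with $d$.

\begin{lemma}\label{lem:typical}
The following hold uniformly in $g\in\G$.
\begin{enumerate}
\item For $\eta\in(0,1]$, $\Phi_m(g)$ is $\eta$-typical for $g$ with probability at least $1-8\ex^{-c\eta^2m}$.
\item If $J(h|g)\le1$, then $h$ is $C\sqrt{J(h|g)}$-typical for $g$. Moreover, $J(h|g)=0$ if and only if $h=F(g)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z\sim\nu_g$ and recall that $q,q'\ge C_b$. The four variables
\[
\sigma(Z_\alpha)^2,\qquad \sigma(Z_\beta)^2,\qquad (\sigma(Z_\alpha)-\sigma(Z_\beta))^2,\qquad \sigma(Z_\alpha)^2-\sigma(Z_\beta)^2
\]
satisfy \eqref{eq:subexp} with $B$ equal to $Cq$, $Cq'$, $Cd$ and $C\sqrt{d(q+q')}$ respectively. Chernoff's bound gives (1). If $D$ is one of the four deviations in the definition, then $J(h|g)\ge tD-CB^2t^2$ for $0\le t\le c/B$. Optimizing over $t$ gives $D\le CB\sqrt{J(h|g)}$. Finally, $J(F(g)|g)=0$ by Jensen's inequality.
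\end{proof}

\begin{lemma}\label{lem:moment}
Given $0<\lambda<\lambda'<1$ and $B,c>0$, there is $s\in(0,1)$ such that the following holds for large $n$. If $X\ge0$ satisfies $\|X\|_n\le B$ and $\P(X>\lambda)\le8\ex^{-cn}$, then $\|X\|_{sn}\le\lambda'$.
\end{lemma}

\begin{proof}
By H\"older's inequality, $\|X\|_{sn}\le\lambda+B(8\ex^{-cn})^{(1-s)/(sn)}$. The last term tends to $B\ex^{-c(1-s)/s}$, which is small for small $s$.
\end{proof}

The hypothesis $\|X\|_n\le B$ will be checked with the bound
\begin{equation}\label{eq:chi}
\Big\|\frac1m\sum_{i=1}^m\xi_i^2\Big\|_p\le C\Big(1+\frac pm\Big)
\end{equation}
for independent standard normals $\xi_i$.

\subsection{The infinite-width recursion}\label{sec:mean}
Let $U(q)=\max\{q/q_*,q_*/q\}$ for $q\ge C_b$.

\begin{lemma}\label{lem:U}
We have $|f'(q_*)|<1$ and $U\circ f\le U$. For every $\e>0$ there is $c_\e\in(0,1)$ such that $U(f(q))\le(1-c_\e)U(q)$ whenever $|q-q_*|\ge\e$.
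\end{lemma}

\begin{proof}
The function $\sqrt qf(q)=C_b\sqrt q+C_W(2\pi)^{-1/2}\int\sigma(x)^2\ex^{-x^2/(2q)}\dd x$ is increasing. Hence $f'(q_*)\ge-1/2$. For $q>q_*$ it also gives $f(q)/q_*>(q_*/q)^{1/2}$, while $f(q)<q$ by Assumption~\ref{ass:var}. For $q<q_*$ both inequalities are reversed. So $U(f(q))/U(q)<1$ for $q\neq q_*$. This ratio is continuous, and its upper limit at infinity is below $1$.
\end{proof}

Next we recall the Hermite expansion of $F$ and its link with branching processes, see \cite{DFS,LT}. Let $a_i(q)$ be the coefficients of $\sqrt{C_W}\sigma(\sqrt q\,\cdot)$ in the orthonormal Hermite basis. They are continuous in $q$, and
\begin{equation}\label{eq:mehler}
F(g)_{\alpha\beta}=C_b+\sum_{i\ge0}a_i(q)a_i(q')\rho^i,\qquad \sum_{i\ge1}i\,a_i(q)^2=q\chi(q).
\end{equation}
Thus $R$ is a probability generating function with mean $\chi$ and $R(0)>0$, and $\rho_*$ is the associated extinction probability. So $\rho_*=1$ if $\chi\le1$, and $\rho_*\in(0,1)$ if $\chi>1$. The iterates $R^{\circ i}$ converge to $\rho_*$ on $[0,1)$, and $|R^{\circ i}(\rho)-R^{\circ i}(0)|\le R^{\circ i}(t)-R^{\circ i}(0)$ for $|\rho|\le t$. Therefore
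\begin{equation}\label{eq:pgf}
R^{\circ i}\to\rho_*\quad\text{uniformly on $[-t,t]$ for $t<1$, and on $[-1,1]$ if $\chi\le1$.}
\end{equation}

Let $\G_Q$ be the compact set of $g\in\G$ with all diagonal entries at most $Q$. The $2\times2$ block of $g\in\G_Q$ is the Gram matrix of two vectors $(\sqrt{C_b},y)$ and $(\sqrt{C_b},y')$, and $d=|y-y'|^2$. So $d>0$ implies $|\rho|<1$. The map $y\mapsto(C_b+|y|^2)^{1/2}$ has Lipschitz constant $(1-C_b/Q)^{1/2}$ on the ball $|y|^2\le Q-C_b$. Hence
\begin{equation}\label{eq:ud}
2u=d-\frac{(q-q')^2}{(\sqrt q+\sqrt{q'})^2},\qquad \frac{C_b}{Q}\,d\le2u\le d\qquad\text{on }\G_Q .
\end{equation}
By \eqref{eq:mehler} and the Cauchy--Schwarz inequality, $u(F(g))\ge\sum_i|a_i(q)a_i(q')|(1-\rho^i)$ for $\rho\ge0$. Since $u=\sqrt{qq'}(1-\rho)$, Fatou's lemma gives
\begin{equation}\label{eq:fatou}
\liminf\frac{u(F(g))}{u(g)}\ge\chi(\bar q)>0\qquad\text{as }d(g)\downarrow0\text{ and }q(g)\to\bar q .
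\end{equation}

Call $K\subset\G$ \emph{admissible} if it is compact and, in the case $\chi>1$, we have $d>0$ on $K$ for all $\alpha\neq\beta$.

\begin{lemma}\label{lem:orbit}
Let $\mathbf g$ be a path in an admissible set $K$. If $S(\mathbf g)=0$, then $g_0=g_*$. If $S(\mathbf g)<\infty$, then $g_j\to g_*$.
\end{lemma}

\begin{proof}
If $S(\mathbf g)=0$, then $g_{j-1}=F(g_j)$ for all $j$. If some $q(g_j)$ were different from $q_*$, then $U(q(g_{j+i}))$ would grow geometrically in $i$ by Lemma~\ref{lem:U}, which is impossible in $K$. So all diagonal entries equal $q_*$. Then $\rho(g_0)=R^{\circ i}(\rho(g_i))$ for all $i$, and \eqref{eq:pgf} gives $g_0=g_*$.

If $S(\mathbf g)<\infty$, then $J(g_{j-1}|g_j)\to0$. By a diagonal argument and Lemma~\ref{lem:local}(3), every limit point of $(g_j)$ is the term $0$ of a path in $K$ with $S=0$. It therefore equals $g_*$.
\end{proof}

\subsection{Estimates that are uniform in the depth}\label{sec:uniform}

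\begin{lemma}\label{lem:tight}
There are $s,C>0$ such that $\P(G^{(l)}\notin\G_Q)\le(C/Q)^{sn}$ for all large $n$, all $l\le L$ and all $Q>0$.
\end{lemma}

\begin{proof}
Choose $\lambda<1$, $\eta>0$ and $Q_0$ with $f(q)+\eta q\le\lambda q$ for $q\ge Q_0$. By \eqref{eq:chi}, $\|q(\Phi_m(g))\|_n\le Bq$ for all $g\in\G$ and $m\ge n$. Lemmas~\ref{lem:typical} and~\ref{lem:moment} give $\|q(\Phi_m(g))\|_{sn}\le\lambda'q+BQ_0$ with $\lambda'<1$. By the Markov property and Minkowski's inequality,
\[
\|q(G^{(l+1)})\|_{sn}\le\lambda'\|q(G^{(l)})\|_{sn}+BQ_0 .
\]
So $\|\operatorname{tr}G^{(l)}\|_{sn}\le C$, and Markov's inequality concludes.
\end{proof}

The number $\chi$ describes a layer only if the variances are close to $q_*$. Call $g$ \emph{$\e$-centered} if $|q-q_*|<\e$ and $|q'-q_*|<\e$. The next lemma uses the decrease of $U$ to pay for all other layers.

\begin{lemma}\label{lem:weight}
Let $\mathcal D\subset\G$, and let $\Delta\colon\G\to[0,\infty]$ be finite on $\mathcal D$. Suppose there are $\e,\eta_0,C_1>0$ and $\lambda_1<1$ such that, for $g\in\mathcal D$ and $h$ being $\eta_0$-typical for $g$,
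\[
\Delta(h)\le C_1\Delta(g),\qquad\text{and}\qquad \Delta(h)\le\lambda_1\Delta(g)\ \text{ if $g$ is $\e$-centered.}
\]
Then there are $\kappa,\eta>0$ and $\lambda<1$ such that $\Lambda=\Delta\cdot(U(q)U(q'))^\kappa$ satisfies $\Lambda(h)\le\lambda\Lambda(g)$ whenever $g\in\mathcal D$ and $h$ is $\eta$-typical for $g$.
\end{lemma}

\begin{proof}
Since $U$ is Lipschitz on $[C_b,\infty)$ and $q\le q_*U(q)$, we have $U(q(h))\le U(f(q))+C\eta U(q)$, and likewise for $q'$. By Lemma~\ref{lem:U}, $\Lambda(h)\le\lambda_1(1+C\eta)^\kappa\Lambda(g)$ if $g$ is $\e$-centered, and $\Lambda(h)\le C_1(1-c_\e+C\eta)^\kappa\Lambda(g)$ otherwise. Choose $\kappa$ with $C_1(1-c_\e)^\kappa<1$, and then $\eta$ small.
\end{proof}

\begin{lemma}\label{lem:ordered}
Let $\chi<1$.
\begin{enumerate}
\item There are $s>0$ and $\lambda'<1$ such that $\|d(G^{(L)})^{1/2}\|_{sn}\le C(\lambda')^L|x_\alpha-x_\beta|$ for large $n$, uniformly for $x_\alpha,x_\beta$ in a bounded set.
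\item If $S(\mathbf g)<\infty$ and $g_j\to g_*$, then every $g_j$ is a multiple of $\one$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $y=|q-q'|/\sqrt{q+q'}$, so that $|\sqrt q-\sqrt{q'}|\le y\le\sqrt{2d}$. For $Z\sim\nu_g$ write $Z_\alpha=\sqrt q\xi$ and $Z_\beta=\sqrt{q'}\xi'$. By \eqref{eq:mehler} and $1-\rho^i\le i(1-\rho)$,
\[
C_W\|\sigma(\sqrt q\xi)-\sigma(\sqrt q\xi')\|_2^2=2\sum_ia_i(q)^2(1-\rho^i)\le\chi(q)\|\sqrt q\xi-\sqrt q\xi'\|_2^2 .
\]
Replacing $\sqrt q\xi'$ by $Z_\beta$ on both sides gives $\sqrt{d(F(g))}\le\sqrt{\chi(q)d}+C_0y$ for a constant $C_0$. Fix $\lambda_0<1$ larger than $\sqrt\chi$ and $|f'(q_*)|$. If $\e$ and $\eta_0$ are small, $g$ is $\e$-centered and $h$ is $\eta_0$-typical for $g$, then
\[
\sqrt{d(h)}\le(\lambda_0+\sqrt{\eta_0})\sqrt d+C_0y,\qquad y(h)\le\lambda_0y+2\eta_0\sqrt d .
\]
Choose $C_2$ with $\lambda_0+C_0/C_2<1$, and decrease $\eta_0$ until $\lambda_0+\sqrt{\eta_0}+2C_2\eta_0<1$. Then $\Delta=\sqrt d+C_2y$ satisfies the second hypothesis of Lemma~\ref{lem:weight} with $\mathcal D=\G$. The first holds because $\sqrt d\le\Delta\le C\sqrt d$ and $d(F(g))\le Cd$. Let $\Lambda\ge\sqrt d$ be the function given by that lemma.

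If $d=0$, then $\Lambda(\Phi_m(g))=\Lambda(g)=0$. Otherwise, each of the ratios $d(\Phi_m(g))/d$, $U(q(\Phi_m(g)))/U(q)$ and $U(q'(\Phi_m(g)))/U(q')$ is bounded by a variable of the form $C(1+m^{-1}\sum_{i\le m}\xi_i^2)$. By \eqref{eq:chi} and H\"older's inequality, $\|\Lambda(\Phi_m(g))\|_n\le B\Lambda(g)$ for $m\ge n$. Lemmas~\ref{lem:typical} and~\ref{lem:moment} now give $\|\Lambda(\Phi_m(g))\|_{sn}\le\lambda'\Lambda(g)$, uniformly in $g$. Iterating, and using $\Lambda(G^{(0)})\le C|x_\alpha-x_\beta|$, proves (1).

In (2), $g_{j-1}$ is $\eta$-typical for $g_j$ for all large $j$, by Lemma~\ref{lem:typical}(2). For such $j$ we get $\Lambda(g_j)\le\lambda^i\Lambda(g_{j+i})\to0$ as $i\to\infty$. So $d(g_j)=0$ for all pairs, that is, $g_j\in\R\one$. This passes to smaller $j$, because $J(h|g)=\infty$ when $g\in\R\one$ and $h\notin\R\one$.
\end{proof}

\begin{lemma}\label{lem:admissible}
In the setting of Theorem~\ref{thm:main}, for every $M$ there is an admissible set $K$ such that $\max_{l\le L}\P(G^{(l)}\notin K)\le\ex^{-Mn}$ for large $n$.
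\end{lemma}

\begin{proof}
For $\chi\le1$ this is Lemma~\ref{lem:tight}. Let $\chi>1$ and fix $\alpha\ne\beta$. As $\log L=O(n)$, Lemma~\ref{lem:tight} gives $Q$ such that all $G^{(l)}$ lie in $\G_Q$, except with probability $\ex^{-(M+1)n}$. Constants may now depend on $Q$.

\textbf{Step 1: $d$ does not collapse in one layer.} We claim that
\[
\omega(t)=\sup_{g\in\G_Q,\ d>0}\nu_g\big(|\sigma(z_\alpha)-\sigma(z_\beta)|\le t\sqrt d\big)\longrightarrow0\qquad\text{as }t\downarrow0 .
\]
The level sets of $\sigma$ are null sets, since $\sigma'\neq0$ almost everywhere. If $d>0$, then $|\rho|<1$, so the probability above decreases to $0$ with $t$. It is upper semicontinuous in $g$. By Dini's theorem the convergence is uniform on $\G_Q\cap\{d\ge\delta\}$, for each $\delta>0$.

For small $d$, let $Z\sim\nu_g$ and write $Z_\beta=Z_\alpha+\sqrt d\,\zeta$ with $\zeta$ standard normal. The density of $Z_\alpha$ is bounded by a fixed integrable function, and $\sigma$ is differentiable almost everywhere. Hence
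\[
d^{-1/2}\big(\sigma(Z_\beta)-\sigma(Z_\alpha)\big)-\sigma'(Z_\alpha)\zeta\to0
\]
in probability as $d\to0$, uniformly on $\G_Q$. Moreover,
\[
\P(|\sigma'(Z_\alpha)\zeta|\le t)\le\P(|\sigma'(Z_\alpha)|\le\sqrt t)+\P(|\zeta|\le\sqrt t),
\]
which tends to $0$ uniformly as $t\to0$. This proves the claim.

If $d(\Phi_m(g))\le C_Wt^2d/2$, then at least half of the $m$ samples lie in the event defining $\omega(t)$. This has probability at most $2^m\omega(t)^{m/2}$. Using $\log L=O(n)$ again, we find $c_0>0$ such that the decreasing events
\[
\Omega_l=\big\{G^{(i)}\in\G_Q\text{ and }d(G^{(i)})\ge c_0\,d(G^{(i-1)})\text{ for }1\le i\le l\big\}
\]
satisfy $\P(\Omega_L^c)\le2\ex^{-(M+1)n}$. Here $d(G^{(0)})>0$, as the inputs are distinct.

\textbf{Step 2: small values of $d$ are repelled.} By \eqref{eq:fatou} and compactness, there are $\e,\delta_0,c>0$ and $\chi_1>1$ with the following property. On $\mathcal D=\G_Q\cap\{0<d\le\delta_0\}$ we have $u(F(g))\ge cu(g)$, and $u(F(g))\ge\chi_1u(g)$ if $g$ is $\e$-centered. If $h$ is $\eta_0$-typical for $g\in\mathcal D$, then \eqref{eq:ud} and $|f(q)-f(q')|\le C\sqrt d$ give
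\[
|u(h)-u(F(g))|\le C\eta_0d\le C\eta_0u(g).
\]
So Lemma~\ref{lem:weight} applies to $\Delta=1/u$ when $\eta_0$ is small. The resulting $\Lambda$ is comparable to $1/d$ on $\G_Q$. In particular, $\Lambda(G^{(l+1)})\le B\Lambda(G^{(l)})$ on $\Omega_{l+1}$.

Condition on the first $l$ layers, on the event $\Omega_l$. If $G^{(l)}\in\mathcal D$, apply Lemmas~\ref{lem:typical} and~\ref{lem:moment} to $X=1_{\Omega_{l+1}}\Lambda(G^{(l+1)})/\Lambda(G^{(l)})$. Otherwise $\Lambda(G^{(l)})\le C$. This gives
\[
\|1_{\Omega_{l+1}}\Lambda(G^{(l+1)})\|_{sn}\le\lambda'\|1_{\Omega_l}\Lambda(G^{(l)})\|_{sn}+C .
\]
These norms are therefore bounded, and $\P(\Omega_l,\ d(G^{(l)})<\delta)\le(C\delta)^{sn}$. For small $\delta$, the set $K$ of $g\in\G_Q$ with $d\ge\delta$ for all $\alpha\neq\beta$ has the required property.
\end{proof}

\subsection{Large deviations backwards from the output}\label{sec:ldp}
\textbf{Proof of Theorem~\ref{thm:main}.} We first treat $G^{(L)}$.

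\textbf{Upper bound.} Fix $M$, and take $K$ from Lemma~\ref{lem:admissible}. The functional $S$ is lower semicontinuous on the compact space $K^{\N_0}$. So
\[
V_K(g)=\min\{S(\mathbf g)\colon\mathbf g\in K^{\N_0},\ g_0=g\}
\]
has compact level sets, where $\min\emptyset=\infty$. By Lemma~\ref{lem:orbit}, $V_K\ge V$, and $V_K$ is positive away from $g_*$.

Let $B$ be closed, fix $T\in\N$, and let $S_T$ be the sum of the first $T$ terms of $S$. Except with probability $(T+1)\ex^{-Mn}$, the vector $(G^{(L-j)})_{0\le j\le T}$ lies in $K^{T+1}$. Take a point $(g_0,\ldots,g_T)$ of this set and numbers $t_j<J(g_{j-1}|g_j)$. By Lemma~\ref{lem:local}(1) and the Markov property, the point has a neighborhood of probability at most $\exp(-\sum_jt_jn_{L+1-j})$ for large $n$. Covering the compact set $(B\cap K)\times K^T$ by finitely many such neighborhoods gives
\[
\limsup_n\frac1n\log\P(G^{(L)}\in B)\le-\Big(M\wedge\min\{S_T(\mathbf g)\colon\mathbf g\in K^{\N_0},\ g_0\in B\}\Big).
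\]
The $S_T$ are lower semicontinuous and increase to $S$ on a compact space, so their minima converge to that of $S$. Hence
\begin{equation}\label{eq:upper}
\limsup_n\frac1n\log\P(G^{(L)}\in B)\le-\inf_B\,(V_K\wedge M)\le-\inf_B\,(V\wedge M).
\end{equation}
Letting $M\to\infty$ gives the upper bound. The first inequality also shows that $G^{(L)}\to g_*$ in probability. The same holds for $G^{(L-j)}$ with $j$ fixed, since the shortened network satisfies the same assumptions.

\textbf{Lower bound.} Define the cost of being near $g$ at $j$ layers from the end by
\[
E_j(g)=\sup_{O\ni g\text{ open}}\ \limsup_n\ -\frac1n\log\P(G^{(L-j)}\in O).
\]
This function is lower semicontinuous, $E_j(g_*)=0$, and the lower bound is the statement $E_0\le V$. By Lemma~\ref{lem:local}(2),
\begin{equation}\label{eq:step}
E_{j-1}(h)\le E_j(g)+\gamma_jJ(h|g).
\end{equation}
So $E_0(g_0)\le S(\mathbf g)+E_j(g_j)$ for every path and every $j$. It remains to show that
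\begin{equation}\label{eq:entry}
E_j(g_j)\to0\qquad\text{whenever }S(\mathbf g)<\infty\text{ and }g_j\to g_* .
\end{equation}
For $\chi=1$ this is done in Section~\ref{sec:critical}. For $\chi\ne1$ we use $E_j(g_j)\le\Gamma J(g_j|g_*)$, which follows from \eqref{eq:step}. Recall that the Cram\'er transform of a random vector with exponential moments near $0$ and invertible covariance is finite and continuous near the mean. The mean of $\varphi$ under $\nu_{g_*}$ is $F(g_*)=g_*$.

If $\chi>1$, then $g_*$ is invertible, so the support of $\sigma(z)$ under $\nu_{g_*}$ has non-empty interior. No non-zero quadratic form is constant on this support. Hence $\varphi$ has invertible covariance as a random symmetric matrix, and $J(g_j|g_*)\to0$.

If $\chi<1$, then $g_j=q_j\one$ with $q_j\to q_*$, by Lemma~\ref{lem:ordered}(2). The function $q\mapsto J(q\one|g_*)$ is the Cram\'er transform of the non-constant variable $C_b+C_W\sigma(\sqrt{q_*}N)^2$. Again $J(g_j|g_*)\to0$.

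\textbf{Goodness.} Applying \eqref{eq:upper} to small closed balls gives
\begin{equation}\label{eq:sandwich}
V_K\wedge M\le E_0\le V\le V_K .
\end{equation}
So $\{V\le t\}=\{V_K\le t\}$ is compact for $t<M$. As $M$ is arbitrary, $V$ is good and $V=E_0$.

\textbf{The output.} The matrix $N/\sqrt n$ is independent of $G^{(L)}$ and satisfies an LDP with good rate function $|y|^2/2$. The contraction principle for $(g,y)\mapsto g^{1/2}y$ gives the LDP for $Z_{\underline x}/\sqrt n$.

For the functional statement we use Kolmogorov's criterion with a large exponent, as in \cite{MPPTT}. Let $X$ be a continuous random field on a cube in $\R^{n_0}$, with $\frac12$-H\"older seminorm $[X]$. For $p\ge4n_0$,
\begin{equation}\label{eq:chaining}
\big\|[X]\big\|_p\le C\sup_{x\ne x'}\frac{\|X(x)-X(x')\|_p}{|x-x'|},
\end{equation}
with $C$ independent of $p$. Indeed, there are at most $C2^{in_0}$ neighboring pairs at dyadic level $i$, and $\sum_i2^{i/2}2^{in_0/p}2^{-i}\le\sum_i2^{-i/4}$.

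Let $\chi<1$, and apply \eqref{eq:chaining} to $X=Z^{(L+1)}/\sqrt n$ and $p=sn$ on a cube containing $\X$. A standard Gaussian vector in $\R^k$ has $L^{sn}$-norm at most $C\sqrt n$, so Lemma~\ref{lem:ordered}(1) gives $\|[X]\|_{sn}\le C(\lambda')^L\to0$. By Markov's inequality, $X$ is exponentially equivalent to the constant function $X(x_0)$, for any $x_0\in\X$. The claim follows from the case $|A|=1$ and \cite[Theorem 4.2.13]{DZ}. \qed

\subsection{The edge of chaos}\label{sec:critical}
We prove \eqref{eq:entry} in case (2) of Theorem~\ref{thm:main}. Now $g_*=q_*\one$, and $J(h|g_*)=\infty$ for $h\notin\R\one$. So a path cannot in general be entered from $g_*$, and we enter a perturbed path instead. For $\theta\in(0,1/2]$ and $g$ positive semidefinite, put
\[
g^\theta=(1-\theta)g+\theta q_*\Id .
\]
For invertible $g$ put $|h|_g=|g^{-1/2}hg^{-1/2}|$. Note that $|h|_{g^\theta}\le|h|/(\theta q_*)$.

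By Gaussian interpolation, the derivative of $F$ at $g$ in direction $h$ is $\frac12\sum_{\alpha,\beta}h_{\alpha\beta}\int\partial_\alpha\partial_\beta\varphi\,\dd\nu_g$. The derivatives of $\varphi$ of orders one to four grow at most linearly. Applying the formula twice shows that $F$ is $C^2$ on the positive semidefinite cone, up to the boundary. Since $R'(1)=1$ and $R(0)>0$, the number $R_2=R''(1)/2$ is positive, and
\begin{equation}\label{eq:parabolic}
F(g_*^\theta)=g_*^{\theta'},\qquad\text{where }\theta'=1-R(1-\theta)=\theta-R_2\theta^2+o(\theta^2).
\end{equation}

\begin{lemma}\label{lem:tilt}
Let $g$ be positive definite and $\delta=|\tilde g-g|_g\le1/4$. Then, for all Borel sets $B$ and all $h$,
\[
\P(\Phi_m(\tilde g)\in B)\ge\ex^{-m\delta^2}\,\P(\Phi_m(g)\in B)^2,\qquad J(h|\tilde g)\le2J(h|g)+\delta^2 .
\]
\end{lemma}

\begin{proof}
Let $\lambda_i\ge3/4$ be the eigenvalues of $g^{-1/2}\tilde gg^{-1/2}$. Then
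\[
\int\Big(\frac{\dd\nu_g}{\dd\nu_{\tilde g}}\Big)^2\dd\nu_{\tilde g}=\prod_i\Big(1+\frac{(\lambda_i-1)^2}{2\lambda_i-1}\Big)^{1/2}\le\ex^{\delta^2}.
\]
The Cauchy--Schwarz inequality gives the first claim. The second follows from the first and Cram\'er's theorem, applied to small balls around $h$.
\end{proof}

The next lemma is the only place in this section where $L=o(n)$ is used.

\begin{lemma}\label{lem:hold}
There is $C$ such that $E_j(F(g_*^\theta))\le C\theta$ for all $j\ge0$ and all small $\theta$.
\end{lemma}

\begin{proof}
We first follow the orbit $\bar g_l=F^{\circ l}(G^{(0)})$. By Lemma~\ref{lem:U}, its diagonal entries converge to $q_*$ exponentially fast. Each of its limit points is the term $0$ of a bounded path with $S=0$, so $\bar g_l\to g_*$ by Lemma~\ref{lem:orbit}.

Let $\alpha\neq\beta$ and $t_l=1-\rho(\bar g_l)$. If $d(g)>0$, then $|\rho(g)|<1$, and so $d(F(g))>0$ because $\sigma$ is not constant. Thus $t_l>0$ for all $l$. By \eqref{eq:fatou}, $\liminf t_{l+1}/t_l\ge1$, so $t_l$ decays more slowly than any exponential. As $F$ is locally Lipschitz, the error made by replacing the variances by $q_*$ is $o(t_l^2)$. So \eqref{eq:parabolic} gives $t_{l+1}=t_l-(R_2+o(1))t_l^2$, and hence $t_l\sim1/(R_2l)$. This rate is known, see \cite{HDR}. We obtain
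\begin{equation}\label{eq:orbit}
\bar g_l=g_*^{1/(R_2l)}+o(1/l).
\end{equation}

Next we bound the noise at $g_*^\theta$. This matrix has the eigenvalue $\theta q_*$ on the orthogonal complement of the constant vectors, and an eigenvalue at least $q_*$ on the constants. Let $Z\sim\nu_{g_*^\theta}$. The projection of $\sigma(Z)$ on that complement has norm at most $C\max_{\alpha,\beta}|Z_\alpha-Z_\beta|$, and these differences have variance at most $2\theta q_*$. So $\E|(g_*^\theta)^{-1/2}\sigma(Z)|^4\le C$, and
\begin{equation}\label{eq:noise}
\E\,|\Phi_m(g_*^\theta)-F(g_*^\theta)|^2_{g_*^\theta}\le C/m\qquad\text{uniformly in }\theta .
\end{equation}

Fix $j$, a small $\theta$ and a large $l_0\ge1/(R_2\theta)$. Put $L'=L-j-1$, and define
\[
1/\theta_l=\min\{R_2l,\ 1/\theta+R_2(L'-l)\},\qquad l_0\le l\le L' .
\]
For large $n$ we have $\theta_{l_0}=1/(R_2l_0)$ and $\theta_{L'}=\theta$. Moreover, $\theta_l\le\theta$, $|\theta_{l+1}-\theta_l|\le R_2\theta_l\theta_{l+1}$ and $\sum_l\theta_l^2\le C\theta$. Consider the tube
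\[
B_l=\big\{g\colon|g-g_*^{\theta_l}|_{g_*^{\theta_l}}<\delta_l\big\},\qquad\delta_{l_0}=\sqrt\theta,\qquad\delta_l=C_3(\theta_l+n^{-1/2})\ \text{ for }l>l_0 .
\]
By \eqref{eq:orbit} we can choose $l_0$ with $\bar g_{l_0}\in B_{l_0}$. Then $\P(G^{(l_0)}\in B_{l_0})\to1$, by Lemma~\ref{lem:typical}(1) and the continuity of $F$.

By \eqref{eq:parabolic}, $F(g_*^{\theta_l})=g_*^{\theta_{l+1}}+O(\theta_{l+1}^2)$. The norms defining $B_l$ and $B_{l+1}$ differ by a bounded factor. So \eqref{eq:noise} and Chebyshev's inequality give $\P(\Phi_m(g_*^{\theta_l})\in B_{l+1})\ge1/2$ for $m\ge n$, if $C_3$ is a large constant independent of $\theta$ and $j$. Also $\P(\Phi_m(g_*^\theta)\in O)\ge1/2$ for any neighborhood $O$ of $F(g_*^\theta)$ and large $m$.

By Lemma~\ref{lem:tilt}, from any point of $B_l$ the chain moves to $B_{l+1}$ (to $O$ if $l=L'$) with probability at least $\frac14\exp(-\Gamma n\delta_l^2)$. For large $n$ this yields
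\[
\P(G^{(L-j)}\in O)\ge\tfrac12\,4^{-L}\exp\Big(-\Gamma n\sum_l\delta_l^2\Big)\ge\ex^{-C\theta n-CL}.
\]
The lemma follows, since $L=o(n)$.
\end{proof}

\begin{lemma}\label{lem:square}
If $S(\mathbf g)<\infty$ and $g_j\to g_*$, then $\sum_j|g_j-g_*|^2<\infty$.
\end{lemma}

\begin{proof}
Let $c_j=J(g_{j-1}|g_j)$, a summable sequence. Let $y=(q-q_*)^2+(q'-q_*)^2$, and write $y_j=y(g_j)$ and $d_j=d(g_j)$. By Lemma~\ref{lem:typical}(2) and $|f'(q_*)|<1$, there is $\lambda<1$ with $y_{j-1}\le\lambda y_j+Cc_j$ for large $j$. As $(y_j)$ is bounded, summing over $j$ gives $\sum_jy_j<\infty$.

Expand $d(F(g))$ to second order at $g_*$, in the linear coordinates $(q-q_*,q'-q_*,d)$. By the interpolation formula, the linear term is $\chi d=d$. By \eqref{eq:parabolic}, the coefficient of $d^2$ is $-R_2/(2q_*)$. Absorbing the mixed terms by Young's inequality, we get $d(F(g))\le d-2cd^2+Cy$ near $g_*$. With Lemma~\ref{lem:typical}(2) this gives, for large $j$,
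\[
d_{j-1}\le d(F(g_j))+Cd_j\sqrt{c_j}\le d_j-cd_j^2+C(y_j+c_j).
\]
The differences $d_j-d_{j-1}$ telescope, so $\sum_jd_j^2<\infty$. Summing over all pairs concludes the proof.
\end{proof}

\begin{lemma}\label{lem:OU}
Let $g,h\in\G$ be within distance $1$ of $g_*$, with $J(h|g)\le1$. For every $\theta\in(0,1/2]$ there is $\tilde h\in\G$ with $J(\tilde h|g^\theta)\le J(h|g)$ and
\[
|\tilde h-h^\theta|_{h^\theta}\le C\big(\theta+|g-g_*|+|h-g_*|+\sqrt{J(h|g)}\big).
\]
\end{lemma}

\begin{proof}
Let $H$ denote relative entropy. The function $h\mapsto\inf\{H(\mu|\nu_g)\colon\int\varphi\,\dd\mu=h\}$ is convex. By the Gibbs variational principle its conjugate is $\eta\mapsto\log\int\ex^{\langle\eta,\varphi\rangle}\dd\nu_g$. So $J(\cdot|g)$ is its lower semicontinuous hull, and there are probability measures $\mu_i$ with
\[
\int\varphi\,\dd\mu_i\to h,\qquad H_i=H(\mu_i|\nu_g)\to J(h|g),\qquad H_i\le2 .
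\]

Let $P_\theta$ be the Markov kernel $z\mapsto\sqrt{1-\theta}\,z+\sqrt{\theta q_*}\,N$, with $N$ standard Gaussian. It maps $\nu_g$ to $\nu_{g^\theta}$. Put $\tilde h_i=\int P_\theta\varphi\,\dd\mu_i$. Relative entropy decreases under Markov kernels, so
\[
J(\tilde h_i|g^\theta)\le H(\mu_iP_\theta|\nu_{g^\theta})\le H_i .
\]
Taylor's formula gives $|P_\theta\varphi-\varphi|(z)\le C\theta(1+|z|^2)$. For an entry $Y$ of $P_\theta\varphi-\varphi$, the entropy inequality and \eqref{eq:subexp} give
\[
t\Big(\int Y\dd\mu_i-\int Y\dd\nu_g\Big)\le H_i+C\theta^2t^2\qquad\text{for }|t|\le c/\theta .
\]
So the difference of the integrals is $O(\theta\sqrt{H_i})$. In particular $(\tilde h_i)$ is bounded. Any limit point $\tilde h$ satisfies $J(\tilde h|g^\theta)\le J(h|g)$ and
\[
\tilde h=h+F(g^\theta)-F(g)+O\big(\theta\sqrt{J(h|g)}\big).
\]
We have $g^\theta-g=\theta(q_*\Id-g)$. By \eqref{eq:parabolic}, the derivative of $F$ at $g_*$ fixes $q_*\Id-g_*$. As $F$ is $C^2$,
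\[
F(g^\theta)-F(g)=\theta(q_*\Id-g_*)+O(\theta^2+\theta|g-g_*|).
\]
Finally, $h^\theta=h+\theta(q_*\Id-g_*)+O(\theta|h-g_*|)$. Subtract, and use $|\cdot|_{h^\theta}\le|\cdot|/(\theta q_*)$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:entry} for $\chi=1$]
Let $c_i=J(g_{i-1}|g_i)$ and $e_i=|g_i-g_*|$. Fix a large $j$. By Lemma~\ref{lem:square}, $Te_T^2\to0$ along some sequence $T\to\infty$. Along this sequence choose $\theta=\theta(T)>0$ with
\[
T\theta^2\to0\qquad\text{and}\qquad e_T/\theta\to0 .
\]
Put $h_T=F(g_*^\theta)$. For $j\le i<T$, let $h_i$ be the matrix that Lemma~\ref{lem:OU} gives for $(g,h)=(g_{i+1},g_i)$. Write $\delta_i=|h_i-g_i^\theta|_{g_i^\theta}$. Then
\[
\delta_T\le C(\theta+e_T/\theta),\qquad\delta_i\le C(\theta+e_i+e_{i+1}+\sqrt{c_{i+1}})\quad\text{for }j\le i<T .
\]
All these are at most $1/4$ when $j$ and $T$ are large. Since $J(h_{i-1}|g_i^\theta)\le c_i$, Lemma~\ref{lem:tilt} gives $J(h_{i-1}|h_i)\le2c_i+\delta_i^2$ for $j<i\le T$. By \eqref{eq:step} and Lemma~\ref{lem:hold},
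\[
E_j(h_j)\le C\Big(\theta+T\theta^2+\frac{e_T^2}{\theta^2}\Big)+C\sum_{i>j}(c_i+e_i^2).
\]
Let $T\to\infty$. The first term vanishes, and $h_j\to g_j$ by the proof of Lemma~\ref{lem:OU}, which shows $|h_j-g_j|\le C\theta$. As $E_j$ is lower semicontinuous, $E_j(g_j)\le C\sum_{i>j}(c_i+e_i^2)$. This tends to $0$ as $j\to\infty$.
\end{proof}

\subsection{Analysis of the rate function}\label{sec:rate}
\begin{proof}[Proof of Proposition~\ref{prop:rate}]
(1) We have $I(z)<\infty$ if and only if the columns of $z$ lie in the range of some $g$ with $V(g)<\infty$. Note that $V(g_*)=0$. If $\chi<1$, every such $g$ is a multiple of $\one$ by Lemma~\ref{lem:ordered}(2). If $\chi>1$, then $g_*$ is invertible. If $\chi=1$, then $V=E_0$ by \eqref{eq:sandwich}, and Lemma~\ref{lem:hold} shows that $V$ is finite at the invertible matrix $F(g_*^\theta)$.

(2) At fixed depth, the LDP with the rate function $I_L$ of \cite{MPT,Vogel} holds for our activations. It follows from Lemmas~\ref{lem:local} and~\ref{lem:tight}, by the covering argument and \eqref{eq:step}, with paths that start at $G^{(0)}$. Let $B_\delta$ be the open ball of radius $\delta$ around $z$. For each $L$ there is $n(L)\ge L^2$, increasing in $L$, such that at depth $L$ and any width $n\ge n(L)$
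\[
\Big(L\wedge\inf_{B_{2\delta}}I_L\Big)-\frac1L\le-\frac1n\log\P\big(Z_{\underline x}/\sqrt n\in B_\delta\big)\le\inf_{B_\delta}I_L+\frac1L .
\]
Theorem~\ref{thm:main} applies to the depth $\max\{L\colon n(L)\le n\}\le\sqrt n$. It gives
\[
\limsup_L\inf_{B_{2\delta}}I_L\le\inf_{B_\delta}I,\qquad\liminf_L\inf_{B_\delta}I_L\ge\inf_{B_{2\delta}}I .
\]
As $\delta\to0$, both right sides tend to $I(z)$. This is the claimed convergence.
\end{proof}

\section{Explicit rate functions for ReLU}\label{sec:relu}
We prove Theorem~\ref{thm:relu}, using two classical results.
\begin{itemize}
\item \emph{Moderate deviations of random walks} \cite{Mog,BM}. Let $X_i$ be i.i.d.\ and centered, with variance $\tau^2>0$ and $\E\,\ex^{c|X_1|}<\infty$ for some $c>0$. Let $\sqrt m\ll a_m\ll m$. Then the polygonal line through the points $(i/m,(X_1+\dots+X_i)/a_m)$ satisfies an LDP in $C[0,1]$ at speed $a_m^2/m$. The good rate function is $\int_0^1\dot\psi^2/(2\tau^2)$ for absolutely continuous $\psi$ with $\psi(0)=0$, and $\infty$ otherwise.
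\item \emph{Bougerol's identity} \cite{Bou}. Let $B$ be a Brownian motion and $N$ an independent standard normal. For fixed $t>0$, $\sinh B_t$ has the law of $N(\int_0^t\ex^{2B_s}\dd s)^{1/2}$.
\end{itemize}

Let $m_2=\E[\sigma(N)^2]=(1+a^2)/2$. Then $\sigma(N)^2/m_2$ has variance $\tau^2$. Put
\[
Y_n=\frac{Z^{(L+1)}}{\sqrt{s_nv}},\qquad\hat G^{(l)}=\frac{\chi^{L-l}}{s_n}G^{(l)},\qquad p_l=\frac{\chi^{L-l}}{s_n}C_b\quad(1\le l\le L).
\]
Thus $p_l=C_b\chi^{-l}$ in case (1) and $p_l=1/L$ in case (2), and $\sum_lp_l$ is bounded. As $\sigma$ is positively homogeneous,
\begin{equation}\label{eq:hat}
\hat G^{(l)}=p_l\one+\frac1{m_2n}\sum_{i=1}^n\sigma(\hat Z_i)\sigma(\hat Z_i)^T,
\end{equation}
where the $\hat Z_i$ are conditionally independent with law $\nu_{\hat G^{(l-1)}}$. Fix $x_0\in\X\setminus\{0\}$, so that $r(x_0)>0$. Call $X_n$ \emph{negligible} if $v^{-1}\log\P(|X_n|>\delta)\to-\infty$ for every $\delta>0$.

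\begin{lemma}\label{lem:rankone}
Let $X_n(x)=Y_n(x)-r(x)Y_n(x_0)/r(x_0)$. Then $\sup_{x\in\X}|X_n(x)|$ is negligible.
\end{lemma}

\begin{proof}
For two inputs $x_\alpha,x_\beta$ and $t\ge0$, let $D_l=\hat G^{(l)}_{\alpha\alpha}-2t\hat G^{(l)}_{\alpha\beta}+t^2\hat G^{(l)}_{\beta\beta}$. Given the hidden layers, $Y_n(x_\alpha)-tY_n(x_\beta)$ has the law of $\sqrt{D_L/v}\,N$, with $N$ standard Gaussian in $\R^k$. Note that $\|N\|_v\le C\sqrt v$.

From $2\sigma(y)=(1+a)y+(1-a)|y|$ we get
\[
(\sigma(y)-\sigma(y'))^2+(\sigma(-y)-\sigma(-y'))^2\le2m_2(y-y')^2 .
\]
Use this in \eqref{eq:hat}, together with $t\sigma(y)=\sigma(ty)$ and the symmetry of Gaussian laws. It gives $D_l=p_l(1-t)^2+D_{l-1}\Xi_l$. Here $\Xi_l$ is, conditionally, an average of $n$ independent non-negative variables, each of mean at most $1$ and bounded by $C\zeta^2$ for a standard normal $\zeta$. Since $v/n=1/L\to0$, \eqref{eq:subexp} gives the conditional bound
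\[
\E[\Xi_l^v]\le\E[\ex^{v(\Xi_l-1)}]\le\ex^{Cv^2/n}=\ex^{Cv/L}.
\]
By Minkowski's inequality, for all $l_0\le L$,
\begin{equation}\label{eq:D}
\E\big[D_L^v\,\big|\,\hat G^{(l_0)}\big]^{1/v}\le C\Big(D_{l_0}+(1-t)^2\sum_{l_0<l\le L}p_l\Big).
\end{equation}

Take $l_0=0$ and $t\in\{0,1\}$. On a cube containing $\X$ we get $\|Y_n(x)\|_v\le C$ and $\|Y_n(x)-Y_n(x')\|_v\le C|x-x'|$. As $r$ is Lipschitz, \eqref{eq:chaining} gives $\|[X_n]\|_v\le C$. The supremum of $|X_n|$ exceeds its maximum over a finite $\e$-net by at most $\sqrt\e\,[X_n]$, and $\P(\sqrt\e\,[X_n]>\delta)\le(C\sqrt\e/\delta)^v$. So it suffices to show that $X_n(x)$ is negligible for each fixed $x$. We may assume $r(x)>0$, as otherwise $X_n(x)=0$. Take $x_\alpha=x$, $x_\beta=x_0$ and $t=r(x)/r(x_0)$.

In case (2), $t=1$ and $D_0=O(1/L)$. So $\|X_n(x)\|_v\to0$ by \eqref{eq:D}, which suffices.

In case (1), the recursion \eqref{eq:hat} does not involve $L$. Let $\hat g_l$ be its infinite-width limit. The diagonal entries of $\hat g_l$ converge to $r(x)^2$ and $r(x_0)^2$. Hence its correlations satisfy $\rho_{l+1}=R_0(\rho_l)+o(1)$, where $R_0(\rho)=\E[\sigma(\xi)\sigma(\xi')]/m_2$. As in \eqref{eq:mehler}, $R_0$ is a probability generating function with mean $1$, and $R_0(0)>0$ because $a<1$. Its iterates converge to $1$ uniformly on $[-1,1]$, as in \eqref{eq:pgf}. So $\rho_l\to1$, and the infinite-width value of $D_l$ tends to $0$.

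For fixed $l_0$ and $\delta'>0$, \eqref{eq:subexp} and the continuity of $F$ give $\P(|\hat G^{(l_0)}-\hat g_{l_0}|>\delta')\le C\ex^{-cn}$. Given $\e>0$, we can therefore fix $l_0$ such that the bracket in \eqref{eq:D} is at most $\e$, except with probability $C_\e\ex^{-c_\e n}$. Then
\[
\P(|X_n(x)|>\delta)\le C_\e\ex^{-c_\e n}+(C\sqrt\e/\delta)^v .
\]
Since $v=o(n)$ and $\e$ is arbitrary, $X_n(x)$ is negligible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
By Lemma~\ref{lem:rankone}, it suffices to show that $Y_n(x_0)/r(x_0)$ satisfies an LDP at speed $v$ with good rate function $\mathcal I$. Take $x_0$ as the only input and put $p_0=\hat G^{(0)}$. As in \cite{HN,LNR}, the recursion \eqref{eq:hat} is then driven by independent factors: $\hat G^{(l)}=p_l+\hat G^{(l-1)}\Xi_l$, where $\Xi_l$ is the average of $n$ independent copies of $\sigma(N)^2/m_2$. Hence
\[
\hat G^{(L)}=\sum_{l=0}^Lp_l\prod_{i=l+1}^L\Xi_i .
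\]
Let $\psi_n$ be the polygonal line built from all $m=nL$ variables $\sigma(N)^2/m_2-1$, starting with the last layer, with $a_m=n$. Then $\psi_n(1-l/L)=\sum_{i>l}(\Xi_i-1)$. The condition $\sqrt m\ll a_m\ll m$ is exactly $1\ll L\ll n$, and the speed is $a_m^2/m=v$.

By \eqref{eq:subexp}, $\P(|\Xi_i-1|>y)\le2\ex^{-cny^2}$ for $y\le1/2$. So $\E\exp(cn\min\{(\Xi_i-1)^2,1/4\})\le C$ for a smaller $c$. For $\delta<1/4$ this gives
\[
\P\Big(\sum_i(\Xi_i-1)^2>\delta\Big)\le C^L\ex^{-cn\delta}.
\]
The sum is thus negligible. When it is at most $\delta$, we have $\sum_i|\log\Xi_i-(\Xi_i-1)|\le\delta$, and so
\[
\frac{\hat G^{(L)}}{r(x_0)^2}=\ex^{O(\delta)}\int\ex^{\psi_n}\dd\pi_n,\qquad\pi_n=\frac1{r(x_0)^2}\sum_{l=0}^Lp_l\,\delta_{1-l/L}.
\]
The measures $\pi_n$ converge weakly to a measure $\pi$, which is the point mass at $1$ in case (1) and Lebesgue measure on $[0,1]$ in case (2). Given $\delta$ and a compact subset of $C[0,1]$, we therefore have $|\int\ex^\psi\dd(\pi_n-\pi)|\le\delta$ for large $n$ and all $\psi$ in a bounded neighborhood of that set. Apply this to the level sets of the rate function of $\psi_n$. It shows that $\hat G^{(L)}/r(x_0)^2$ is exponentially equivalent to $\int\ex^{\psi_n}\dd\pi$. By the contraction principle, $Y_n(x_0)/r(x_0)$ satisfies an LDP with good rate function
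\begin{equation}\label{eq:variational}
w\mapsto\inf_{\psi(0)=0}\Big\{\frac1{2\tau^2}\int_0^1\dot\psi^2+\frac{|w|^2}{2\int\ex^\psi\dd\pi}\Big\}.
\end{equation}

In case (1) the optimal $\psi$ is linear, and \eqref{eq:variational} becomes $\inf_t\{t^2/(2\tau^2)+\ex^{-t}|w|^2/2\}$. The minimizer solves $t\ex^t=\tau^2|w|^2/2$, and the minimum is $(t^2+2t)/(2\tau^2)$.

In case (2) we may take $k=1$, since \eqref{eq:variational} depends only on $|w|$. Put $t=\tau^2/(4v)$. Bougerol's identity says that
\[
\frac2\tau\sinh B_t\qquad\text{and}\qquad\frac N{\sqrt v}\Big(\int_0^1\ex^{2B_{ts}}\dd s\Big)^{1/2}
\]
have the same law. As $v\to\infty$, the second variable satisfies an LDP at speed $v$ with rate function \eqref{eq:variational}, by Schilder's theorem \cite[Theorem 5.2.3]{DZ} and contraction. The first satisfies an LDP with rate function $(2/\tau^2)\operatorname{arsinh}^2(\tau|w|/2)$. Rate functions are unique, so the two agree.
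\end{proof}

\end{document}
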